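\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\base}{\pi_{\mathrm{base}}}
\newcommand{\tilt}{\pi_{\lambda}}
\newcommand{\opt}{\pi_{\lambda,N}}
\newcommand{\ebon}[1]{\pi^{\mathrm{exp}}_{\lambda,#1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JD}{\mathrm{JD}}
\newcommand{\calF}{\mathcal{F}}

\title{Exact Limits of Language Model Alignment\\ under a Sampling Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aligning a language model trades expected reward against KL divergence from the base model. Monteiro Paes et al.\ (2026) showed that the optimal reward gain at KL penalty $\lambda$ equals $\lambda$ times a Jeffreys divergence. That limit puts no bound on inference cost. We determine the exact limit for methods that return one of $N$ base model samples, for every $N$, every $\lambda$, every base model and every integrable reward. The optimal policy is explicit: it is an exponential tilt on some ranges of reward and best-of-$N$ on the rest. Its gain is a Jeffreys term plus a best-of-$N$ term. The second term vanishes exactly when $N$ samples suffice to reach the unconstrained limit, and then we recover the earlier identity.

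We next show that the new limit can be approached without knowing the reward distribution. On every instance, best-of-$N$ with exponential noise spends at most $0.356$ nats more KL than the best $N$-sample method with the same gain. To come within $\varepsilon\lambda$ of the optimal $N$-sample objective without knowing the distribution, $\Theta(N\log(1/\varepsilon))$ samples are necessary and sufficient for small $\varepsilon$.
\end{abstract}

\section{Introduction}

Large language models are adjusted to human preferences before their answers reach users. A reward model scores the responses, and an alignment method raises the expected score while limiting the KL divergence from the base model $\base$ \cite{stiennon,ouyang}. This can be done by fine-tuning, or at inference time by drawing $N$ responses and returning one of them. Best-of-$N$ (BoN), which returns the response with the highest score, is the standard method of the second kind.

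Methods are compared by their reward at a given KL divergence \cite{gao}. The benchmark is the exponential tilt $\tilt$ of the base model, which is optimal at KL penalty $\lambda$. Monteiro Paes et al.\ \cite[Theorem 1]{paes} computed its gain:
\begin{equation}\label{eq:old}
\EE_{\tilt}[r]-\EE_{\base}[r]=\lambda\,\JD(\base\|\tilt),
\end{equation}
where $\JD(P\|Q)=\KL(P\|Q)+\KL(Q\|P)$ is the Jeffreys divergence. In their experiments BoN came close to this limit, using up to $10^4$ samples per query, and they called for methods with lower inference cost. Equation \eqref{eq:old} cannot say how much improvement is possible, because cost does not appear in it. A method may fall short of \eqref{eq:old} because it is poorly designed, or because no method with the same budget does better.

\paragraph{Fundamental Limits with $N$ Samples.}
We solve the alignment problem over all rules that return one of $N$ samples. The optimal policy $\opt$ is obtained from the tilt by replacing its partition function with a \emph{local} partition function $Z_N(\by)$, which is read off a concave majorant. Its gain is
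\begin{equation}\label{eq:new}
\EE_{\opt}[r]-\EE_{\base}[r]
=\lambda\,\JD(\base\|\opt)
+\lambda\,\EE\Big[\max_{i\le N}\log Z_N(\by_i)-\log Z_N(\by_1)\Big],
\end{equation}
where the $\by_i$ are independent base model samples. If the reward has range $R$, then \eqref{eq:old} is the special case $N\ge e^{R/\lambda}$ of \eqref{eq:new}. Equation \eqref{eq:new} also holds for heavy-tailed rewards, for which the tilt does not exist.

\paragraph{Unknown Reward Distributions.}
The optimal rule uses the distribution of the reward, which is rarely known for a new query. We therefore study ExpBoN \cite{expbon}, also called the uniform race \cite{race}, which adds exponential noise to each score before taking the maximum. Existing guarantees compare it with the tilt, with particular samplers, or with the worst instance in a class. We compare it with the best of all rules on each instance.

\medskip\noindent Our contributions are the following.
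\begin{itemize}
\item \textbf{Exact limit at every sampling budget.} We find the unique optimal $N$-sample policy and prove \eqref{eq:new} (Theorem~\ref{thm:main}). We also determine exactly when $N$ samples reach the unconstrained limit (Proposition~\ref{prop:exact}).
\item \textbf{Computing the limit.} The whole reward--KL frontier has a formula in terms of the base model (Theorem~\ref{thm:dual}). It can be estimated uniformly over KL budgets (Proposition~\ref{prop:est}).
\item \textbf{Why exponential noise is nearly optimal.} ExpBoN is within $0.356$ nats of the $N$-sample frontier for every model, reward and $N$ (Theorem~\ref{thm:add}). Against rules with an average sampling budget, it attains the best possible approximation ratio (Theorem~\ref{thm:ratio}).
\item \textbf{The cost of not knowing the distribution.} With $M\ge N$ samples and no knowledge of the distribution, the minimax loss against the $N$-sample optimum decays as $\lambda e^{-\Theta(M/N)}$ (Theorem~\ref{thm:price}).
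\end{itemize}

\section{Background}

\paragraph{Language model and reward.}
The alignment objective separates over queries, so we fix a query and omit it. The base model is a distribution $\base$ on a standard Borel space of responses, such as the set of finite token sequences. Expectations without a subscript are taken under $\base$. Our only standing assumption on the reward is $\EE|r|<\infty$. Logarithms are natural.

\paragraph{KL-regularized alignment.}
For a policy $\pi$ and $\lambda>0$, the gain and the objective are
\[
\Delta(\pi)=\EE_\pi[r]-\EE[r],\qquad
J_\lambda(\pi)=\Delta(\pi)-\lambda\KL(\pi\|\base).
\]
If $Z=\EE[e^{r/\lambda}]$ is finite, the unconstrained optimum is the tilt $\tilt=\base\, e^{r/\lambda}/Z$, with value $V_\infty(\lambda)=\lambda\log Z-\EE[r]$.

\paragraph{Selection rules.}
Let $N\ge2$ be an integer. An \emph{$N$-sample rule} draws $\by_1,\dots,\by_N$ independently from $\base$ and returns $\by_I$ for some random index $I$. The index may depend on the candidates, on $r$, on $\base$ and on extra randomness. This includes sequential rules that stop after at most $N$ draws. Let $\Pi_N$ be the set of laws of $\by_I$. We study
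\[
V_N(\lambda)=\sup_{\pi\in\Pi_N}J_\lambda(\pi),\qquad
\calF_N(\delta)=\sup\{\Delta(\pi):\pi\in\Pi_N,\ \KL(\pi\|\base)\le\delta\},
\]
and write $\calF_\infty$ for the frontier over all policies. The best-of-$N$ gain of a function $u$ is
\[
B_N(u)=\EE\Big[\max_{i\le N}u(\by_i)\Big]-\EE[u].
\]

\paragraph{Limits of Alignment \& Inference-Time Methods.}
Mroueh \cite{mroueh} bounded the gain by a multiple of $\sqrt{\KL}$ for sub-Gaussian rewards, and \cite{paes} gave the identity \eqref{eq:old}. BoN has been compared with the tilt asymptotically \cite{yang,memory}. BoN and its Poisson variant have also been compared with it for uniformly distributed rewards \cite{gui,khalaf}. Soft best-of-$N$ converges to the tilt at a polynomial rate \cite{verdun}. Block and Polyanskiy \cite{block} and Huang et al.\ \cite{huang} give worst-case bounds for approximate rejection sampling and for alignment. Verine et al.\ \cite{verine} find the optimal rejection sampler when only the \emph{average} number of draws is bounded.

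The closest results for a fixed budget concern ExpBoN. Liu, Wan and G\"und\"uz \cite{expbon} prove that on a finite alphabet it converges geometrically to the tilt, at a rate that depends on the instance. Shin, Pang and Jun \cite{race} bound its total variation error by $(1-1/c)^N$ when the target density is at most $c$, and show that this is minimax optimal. They also show that it meets the bound of optimally tuned rejection sampling and dominates importance resampling. These results do not identify the best $N$-sample policy for a given model and reward, or bound the distance to it by a universal constant.

\paragraph{Auctions and Ironing.}
Selecting one of $N$ samples is the same problem as allocating one item among $N$ symmetric bidders. The set $\Pi_N$ is therefore described by Border's theorem \cite{border}, and our Lemma~\ref{lem:border} is its known majorization form \cite{hart,kms}. Optimizing by means of a concave majorant is also classical. It appears in Myerson's ironing \cite{myerson}, in optimization over polymatroids \cite{fujishige}, and in quantile methods in finance \cite{xu}. Theorem~\ref{thm:dual} has the form of an inf-convolution from risk sharing \cite{jst}. Section~\ref{sec:limits} applies these ideas to alignment. Section~\ref{sec:unknown} needs separate arguments.

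\section{Fundamental Limits of Alignment with $N$ Samples}\label{sec:limits}

We first state the exact limit, and then show how to estimate it from base model samples.

\subsection{Information-Theoretic Limits under a Sampling Budget}

If all $N$ candidates fall in a set $A$, so does the output. Hence
\begin{equation}\label{eq:border}
\pi(A)\ge\base(A)^N\qquad\text{for all }\pi\in\Pi_N\text{ and all }A.
\end{equation}
The tilt can violate \eqref{eq:border} by giving too little mass to low rewards. The following construction repairs this.

Let $\rho:(0,1)\to\mathbb R$ be the quantile function of $r$ under $\base$. The \emph{rank} $U$ of a response is the quantile level of its reward, with ties broken uniformly at random. Under $\base$ the rank is uniform on $(0,1)$, and $r=\rho(U)$ almost surely.

\begin{definition}[Ironed Tilt]\label{def:iron}
Let $W(t)=\int_0^te^{\rho(v)/\lambda}\,dv$, which is finite for $t<1$ even if $Z=\infty$. Let $C$ be the least concave function on $[0,Z)$ with $C(W(t))\ge t^N$ for all $t\in[0,1)$, and let $C'$ be its right derivative. For a response $\by$ of rank $U$, set
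\[
Z_N(\by)=\frac1{C'(W(U))},\qquad s(\by)=\lambda\log Z_N(\by),\qquad
\frac{d\opt}{d\base}(\by)=\frac{e^{r(\by)/\lambda}}{Z_N(\by)}.
\]
\end{definition}

Lemma~\ref{lem:structure} shows that $\opt$ is a probability distribution and that $Z_N$ is a nondecreasing function of the reward. In particular, $Z_N$ does not depend on how ties are broken. On each range of ranks where $C(W(t))>t^N$, the policy is proportional to $\base\,e^{r/\lambda}$. Elsewhere it has the BoN density $Nt^{N-1}$.

\begin{theorem}[Information-Theoretic Limit with $N$ Samples]\label{thm:main}
Let $N\ge2$, $\lambda>0$ and $\EE|r|<\infty$. Then $\opt\in\Pi_N$. Every $N$-sample rule, with output $\by_I\sim\pi$, satisfies
\begin{equation}\label{eq:regret}
J_\lambda(\opt)-J_\lambda(\pi)=\lambda\KL(\pi\|\opt)+\EE\Big[\max_{i\le N}s(\by_i)-s(\by_I)\Big].
\end{equation}
Hence $\opt$ is the unique maximizer of $J_\lambda$ over $\Pi_N$. Its reward gain is
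\begin{equation}\label{eq:gain}
\Delta(\opt)=\lambda\,\JD(\base\|\opt)+B_N(s),
\end{equation}
and all terms are finite.
\end{theorem}

The theorem splits the reward into $r-s$ and $s$. The optimal policy is the exact tilt for the first part, which produces the Jeffreys term. It is also an exact best-of-$N$ policy for the second part, with suitably broken ties, which produces $B_N(s)$. We next determine when this second term disappears.

\begin{proposition}[Reaching the Unconstrained Limit]\label{prop:exact}
\leavevmode
\begin{enumerate}
\item[(i)] $B_N(s)=0$ if and only if $Z<\infty$ and $\opt=\tilt$. For $Z<\infty$, this holds if and only if
\begin{equation}\label{eq:criterion}
\tilt(r\le x)\ge\base(r\le x)^N\qquad\text{for all }x\in\mathbb R.
\end{equation}
\item[(ii)] Condition \eqref{eq:criterion} holds for all base models and all rewards with $\sup r-\inf r\le R$ if and only if $N\ge e^{R/\lambda}$.
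\item[(iii)] If $Z$ and $\Delta(\tilt)$ are finite, then as $N\to\infty$ the two terms on the right of \eqref{eq:gain} converge to $\lambda\JD(\base\|\tilt)$ and $0$.
\end{enumerate}
\end{proposition}

For a bounded reward, a finite budget therefore attains \eqref{eq:old} with no error. By comparison, the error of ExpBoN is positive at every $N$ for every nonconstant reward on a finite alphabet \cite{expbon}.

The optimal value and the whole frontier can be written using the base model alone.

\begin{theorem}[Computable Limit with $N$ Samples]\label{thm:dual}
For $\lambda>0$ and $\delta>0$,
\begin{align*}
V_N(\lambda)&=\min_{u:\ \EE|u|<\infty}\Big\{\lambda\log\EE\big[e^{(r-u)/\lambda}\big]+\EE\Big[\max_{i\le N}u(\by_i)\Big]\Big\}-\EE[r],\\
\calF_N(\delta)&=\inf_{\lambda>0}\{V_N(\lambda)+\lambda\delta\}.
\end{align*}
The minimum is attained at $u=s$.
\end{theorem}

Suppose $r$ takes $k$ values, with cumulative probabilities $0=t_0<\dots<t_k=1$. Then $C$ is the upper convex hull of the points $(W(t_j),t_j^N)$. So $\opt$ and $V_N(\lambda)$ can be computed in $O(k)$ operations once the rewards are sorted.

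\subsection{Estimating the $N$-Sample Frontier from Data}

Given $n$ independent base model samples, let $\widehat\calF_N$ be the $N$-sample frontier of their empirical distribution. It can be evaluated by the hull computation above.

\begin{proposition}[Uniform Convergence of the Estimator]\label{prop:est}
If $0\le r\le1$, then
\[
\EE\,\sup_{\delta\ge0}\big|\widehat\calF_N(\delta)-\calF_N(\delta)\big|\le\sqrt{N/n}.
\]
For $0<\delta\le\log(2n)$, every estimator of $\calF_\infty(\delta)$ from $n$ samples has expected absolute error at least $\delta/(8\log(2n))$ on some instance with $0\le r\le1$.
\end{proposition}

The slow convergence at large KL reported in \cite{paes} thus cannot be avoided in the worst case for the unconstrained frontier. The bound for the $N$-sample frontier does not depend on the KL budget.

\section{Unknown Reward Distributions and a Justification for Exponential Noise}\label{sec:unknown}

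Call a rule \emph{oblivious} if it uses the candidates, their rewards and the parameters of the problem, but no other information about $\base$. This section measures how close oblivious rules come to Theorem~\ref{thm:main}.

\subsection{Why Exponential Noise Is Nearly Optimal}

\begin{definition}[ExpBoN \cite{expbon,race}]
Draw $M\ge2$ candidates and independent standard exponential variables $E_1,\dots,E_M$. Return the candidate that maximizes $r(\by_i)+\lambda E_i$. We denote the output law by $\ebon M$.
\end{definition}

The selection step is the permute-and-flip mechanism from differential privacy \cite{mckenna,ding}. Let $c_0=2-\sum_{j\ge1}j^{-2}<0.356$.

\begin{theorem}[Near-Optimality on Every Instance]\label{thm:add}
For every base model, integrable reward, $\lambda>0$, $N\ge2$ and $\pi\in\Pi_N$,
\begin{equation}\label{eq:add}
J_\lambda(\pi)-J_\lambda(\ebon N)+\lambda\KL(\pi\|\ebon N)\le c_0\lambda.
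\end{equation}
In particular, $V_N(\lambda)-J_\lambda(\ebon N)\le c_0\lambda$ and $\JD(\ebon N\|\opt)\le c_0$. Moreover, for every $\pi\in\Pi_N$ with $0<\Delta(\pi)<B_N(r)$ there is a $\lambda>0$ such that
\[
\Delta(\ebon N)=\Delta(\pi)\qquad\text{and}\qquad
\KL(\ebon N\|\base)\le\KL(\pi\|\base)+c_0.
\]
\end{theorem}

No $N$-sample rule gains more than $B_N(r)$, so the last statement covers the whole frontier between its endpoints. The theorem needs no coverage condition. It applies even when every $N$-sample policy is far from the tilt.

An additive bound says little at very small KL budgets, so we also give a multiplicative one. It holds against the larger class of policies $\pi\le N\base$. By Wald's identity, this class contains the output of every sequential rule that draws at most $N$ samples on average.

\begin{theorem}[Optimal Approximation Ratio]\label{thm:ratio}
Let $M,N\ge2$ and $\alpha=1-(1-1/N)^{M-1}$. For every base model, integrable reward and $\lambda>0$,
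\[
J_\lambda(\ebon M)\ge\alpha\sup_{\pi\le N\base}J_\lambda(\pi).
\]
No $M$-sample rule, oblivious or not, satisfies this on all instances with a larger constant. The inequality implies $\Delta(\ebon M)\ge\alpha\,\calF_N(\delta)$ at $\delta=\KL(\ebon M\|\base)$.
\end{theorem}

For $M=N$, the ratio $\alpha$ is at least $1/2$ and tends to $1-1/e$.

\subsection{The Cost of Not Knowing the Distribution}

Extra samples can make up for not knowing the distribution. To find how many are needed, define
\[
\Gamma(N,M)=\inf_{\text{oblivious $M$-sample rules}}\ \sup_{\base,\,r}\ \frac{V_N(\lambda)-J_\lambda(\pi)}{\lambda},
\]
where $\pi$ is the output law of the rule. By scaling, $\Gamma$ does not depend on $\lambda$.

\begin{theorem}[Rate of Convergence for Oblivious Rules]\label{thm:price}
For all $M\ge N\ge2$,
\[
\frac1{1152}\,e^{-16M/(N-1)}\le\Gamma(N,M)\le e^{1-M/N}.
\]
ExpBoN satisfies the upper bound.
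\end{theorem}

For $\varepsilon$ below an absolute constant, an oblivious rule therefore needs $\Theta(N\log(1/\varepsilon))$ samples to guarantee a loss of at most $\varepsilon\lambda$. Taking $M=N$ shows that no oblivious rule can replace $c_0$ in \eqref{eq:add} by a quantity that tends to zero with $N$.

\section{Examples}

\paragraph{Binary rewards.}
Let $r\in\{0,1\}$ and $\base(r=1)=p$. The hull is built from three points, and it gives
\[
\opt(r=1)=\min\Big\{\frac{pe^{1/\lambda}}{1-p+pe^{1/\lambda}},\ 1-(1-p)^N\Big\}.
\]
Take $p=10^{-6}$, $N=10^4$ and a KL budget of one nat. Then $\calF_N(1)\le Np=0.01$, while $\calF_\infty(1)>0.07$ by \eqref{eq:rare} below. The unconstrained limit overstates the attainable gain more than sevenfold, although the KL budget is far below $\log N$.

\paragraph{Win rate.}
Let $r$ be uniform on $[0,1]$, as is the win rate against the base model when there are no ties \cite{gui}. Let $\gamma_N\in(N-1,N)$ solve $\gamma=N(1-e^{-\gamma})$, and set $a=\lambda\gamma_N$. The curve $(W(t),t^N)$ has slope $Nt^{N-1}e^{-t/\lambda}$, so it is concave for $t\ge(N-1)\lambda$. The ratio $t^N/W(t)$ increases for $t<a$ and decreases for $t>a$.

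Hence $N$ samples reach the unconstrained limit exactly when $\lambda\ge1/\gamma_N$. For smaller $\lambda$, the majorant follows the tangent from the origin up to $t=a$ and then follows the curve, so
\[
\frac{d\opt}{d\base}=
\begin{cases}
Na^{N-1}e^{(r-a)/\lambda},& r\le a,\\
Nr^{N-1},& r>a.
\end{cases}
\]
The optimal policy is a tilt below $a$ and BoN above it.

\section{Final Discussion}

\paragraph{Conclusion.}
We determined the exact trade-off between reward, KL divergence and number of samples for selection rules. The Jeffreys identity of \cite{paes} describes the part of this trade-off where the sampling budget does not bind. Elsewhere the optimal policy is the ironed tilt, and a best-of-$N$ term enters the gain.

\paragraph{Implications and Future Work.}
At equal gain and equal $N$, no selection rule can save more than $0.356$ nats over ExpBoN. Larger savings must come from changing how candidates are generated. Two questions left open are the best constant in Theorem~\ref{thm:add} and the exact exponent in Theorem~\ref{thm:price}.

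\paragraph{Limitations.}
Our limits concern selection among independent complete responses. They do not constrain fine-tuning or token-level search. We evaluate policies with the reward they optimize, so reward hacking is not addressed. We report no experiments.

\begin{thebibliography}{99}\small
\bibitem{paes} L.~Monteiro Paes, N.~Mackraz, B.-J.~Theobald, F.~Danieli. Theoretical limits of language model alignment. arXiv:2605.07105, 2026.
\bibitem{stiennon} N.~Stiennon et al. Learning to summarize with human feedback. NeurIPS, 2020.
\bibitem{ouyang} L.~Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.
\bibitem{gao} L.~Gao, J.~Schulman, J.~Hilton. Scaling laws for reward model overoptimization. ICML, 2023.
\bibitem{expbon} Y.~Liu, S.~Wan, D.~G\"und\"uz. ExpBoN: Exponential-noise best-of-$n$ for efficient test-time LLM alignment. arXiv:2609.21899, 2026.
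\bibitem{race} S.~Shin, J.~Pang, K.-S.~Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
\bibitem{mroueh} Y.~Mroueh. Information theoretic guarantees for policy alignment in large language models. arXiv:2406.05883, 2024.
\bibitem{yang} J.~Q.~Yang, S.~Salamatian, Z.~Sun, A.~T.~Suresh, A.~Beirami. Asymptotics of language model alignment. arXiv:2404.01730, 2024.
\bibitem{memory} H.~Balasundaram, V.~A.~Rameshwar. The asymptotics of language model alignment with memory. arXiv:2610.01828, 2026.
\bibitem{gui} L.~Gui, C.~G\^arbacea, V.~Veitch. BoNBoN alignment for large language models and the sweetness of best-of-$n$ sampling. NeurIPS, 2024.
\bibitem{khalaf} H.~Khalaf, C.~Mayrink Verdun, A.~Oesterling, H.~Lakkaraju, F.~P.~Calmon. Inference-time reward hacking in large language models. arXiv:2506.19248, 2025.
\bibitem{verdun} C.~Mayrink Verdun, A.~Oesterling, H.~Lakkaraju, F.~P.~Calmon. Soft best-of-$n$ sampling for model alignment. arXiv:2505.03156, 2025.
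\bibitem{block} A.~Block, Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
\bibitem{huang} A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy, D.~J.~Foster. Is best-of-$N$ the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.
\bibitem{verine} A.~Verine et al. Optimal budgeted rejection sampling for generative models. arXiv:2311.00460, 2023.
\bibitem{border} K.~C.~Border. Implementation of reduced form auctions: A geometric approach. \emph{Econometrica} 59, 1991.
\bibitem{hart} S.~Hart, P.~J.~Reny. Implementation of reduced form mechanisms: A simple approach and a new characterization. \emph{Economic Theory Bulletin} 3, 2015.
\bibitem{kms} A.~Kleiner, B.~Moldovanu, P.~Strack. Extreme points and majorization: Economic applications. \emph{Econometrica} 89, 2021.
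\bibitem{myerson} R.~B.~Myerson. Optimal auction design. \emph{Math.\ Oper.\ Res.} 6, 1981.
\bibitem{fujishige} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math.\ Oper.\ Res.} 5, 1980.
\bibitem{xu} Z.~Q.~Xu. A note on the quantile formulation. \emph{Math.\ Finance} 26, 2016.
\bibitem{jst} E.~Jouini, W.~Schachermayer, N.~Touzi. Optimal risk sharing for law invariant monetary utility functions. \emph{Math.\ Finance} 18, 2008.
\bibitem{mckenna} R.~McKenna, D.~Sheldon. Permute-and-flip: A new mechanism for differentially private selection. NeurIPS, 2020.
\bibitem{ding} Z.~Ding et al. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. Preprint, 2021.
\bibitem{strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann.\ Math.\ Statist.} 36, 1965.
\bibitem{shaked} M.~Shaked, J.~G.~Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
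\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries and Notation}

\paragraph{Preliminaries.}
We use the following form of Strassen's theorem (\cite{strassen}; see \cite[Section 3.A]{shaked}). Let $q_1,q_2$ be the quantile functions of two integrable laws with equal means, and suppose that $\int_0^tq_1\ge\int_0^tq_2$ for all $t\in[0,1]$. Then the two laws have a coupling $(X,S)$ with $\EE[S\mid X]=X$.

We also use Hadamard's three-lines theorem. If $\Phi$ is bounded and analytic on a closed strip, then $|\Phi|$ on the middle line is at most the geometric mean of its suprema on the two boundary lines.

Every $\pi\in\Pi_N$ satisfies $\pi\le N\base$, by a union bound over the candidates. Let $\pi$ be any policy with bounded density. Let $\nu$ be a policy whose density $f$ satisfies $\EE|\log f|<\infty$. Splitting the logarithm in $\KL(\pi\|\base)$ gives
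\begin{equation}\label{eq:change}
J_\lambda(\pi)=\EE_\pi[r-\lambda\log f]-\EE[r]-\lambda\KL(\pi\|\nu).
\end{equation}
For $\nu=\tilt$ this reads $J_\lambda(\pi)=V_\infty(\lambda)-\lambda\KL(\pi\|\tilt)$.

\paragraph{Notation Table.} The main symbols are listed below.
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\tilt$, $\opt$, $\ebon M$ & tilt, ironed tilt, ExpBoN policy\\
$\Delta$, $J_\lambda$, $B_N$ & reward gain, objective, best-of-$N$ gain\\
$V_N$, $\calF_N$ & optimal value and frontier over $\Pi_N$\\
$F$, $\rho$ & distribution function and quantile function of $r$ under $\base$\\
$U$ & rank of a response\\
$W$, $C$, $Z_N$, $s$ & the objects of Definition~\ref{def:iron}\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical Results and Proofs}

\subsection{Proofs of the Results in Section~\ref{sec:limits}}

Let $\mathcal Q_N$ be the set of nondecreasing probability densities $q$ on $(0,1)$ with $\int_0^tq\ge t^N$ for all $t$.

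\begin{lemma}[Achievability; cf.\ \cite{border,hart}]\label{lem:border}
For each $q\in\mathcal Q_N$ there is an $N$-sample rule whose output pair $(\by_I,U_I)$ has density $q(U)$ with respect to the law of a base model sample and its rank.
\end{lemma}

\begin{proof}
Strassen's theorem with $q_1=q$ and $q_2(t)=Nt^{N-1}$ gives a coupling $(X,S)$. Independently for each candidate, draw a score $S_i$ from the law of $S$ given $X=q(U_i)$. Return the candidate with the largest score.

The scores are i.i.d., with $\Pr(S_i\le z)=(z/N)^{1/(N-1)}$ on $[0,N]$. So a candidate with score $z$ wins with probability $z/N$. Given $(\by_i,U_i)$, candidate $i$ therefore wins with probability $\EE[S_i\mid U_i]/N=q(U_i)/N$. Summing over $i$ proves the claim.
\end{proof}

\begin{lemma}[Structure of the Ironed Tilt]\label{lem:structure}
For $0<t<1$, let $\sigma(t)=-\lambda\log C'(W(t))$ and $q(t)=e^{(\rho(t)-\sigma(t))/\lambda}$.
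\begin{enumerate}
\item[(a)] $\sigma$ is finite and nondecreasing. Outside a countable set, $\sigma(t)$ is a nondecreasing function of $\rho(t)$.
\item[(b)] Up to a null set, $q\in\mathcal Q_N$ and $q\le N$.
\item[(c)] $\log q$ and $\sigma$ are integrable, and $\int_0^1\sigma(t)q(t)\,dt=\int_0^1\sigma(t)Nt^{N-1}\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1. The majorant.} The map $W$ is a continuous increasing bijection from $[0,1)$ to $[0,Z)$. Let $\varphi(w)=(W^{-1}(w))^N$. This function is continuous, with $\varphi(0)=0$, $\varphi<1$ and $\varphi(Z-)=1$. Its least concave majorant $C$ thus satisfies $C\le1$ and $C(Z-)=1$, so $C$ is nondecreasing. For each $\varepsilon>0$ there is an $L$ with $\varphi(w)\le\varepsilon+Lw$ for all $w$. Hence $C(0)=C(0+)=0$.

Near any point where $C>\varphi$, the function $C$ is affine. Otherwise, replacing it by a short chord would give a smaller concave majorant.

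Suppose that $C$ takes the value $1$, and let $w_0$ be the first point where it does. Since $\varphi(w_0)<1$, $C$ is affine near $w_0$. It is constant to the right of $w_0$, so it also equals $1$ just to the left, a contradiction. Hence $C<1$ on $[0,Z)$, and concavity gives $0<C'<\infty$ on $(0,Z)$. So $\sigma$ is finite and nondecreasing.

\textbf{2. Blocks.} Let $\Lambda(t)=C(W(t))$ and $\Lambda(1)=1$. This function is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, with derivative $q$ almost everywhere. Thus $\int_0^tq=\Lambda(t)\ge t^N$, with equality at $t=0$ and $t=1$. Let $K=\{t:\Lambda(t)=t^N\}$, and call the components $(a,b)$ of its complement \emph{blocks}. By Step 1, $\sigma$ is constant on each block.

If $\rho$ is constant on an open interval, then $\varphi$ is strictly convex on the image of that interval under $W$. A concave majorant cannot touch a strictly convex function at an interior point. So the interval lies inside a block, and $\sigma$ is constant on it. There are only countably many maximal intervals of this kind, and discarding their endpoints proves (a).

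\textbf{3. Monotonicity.} Each point of $K$ minimizes $\Lambda(t)-t^N$, so $q(t)=Nt^{N-1}$ almost everywhere on $K$. On a block $(a,b)$, $q$ is a constant multiple of $e^{\rho/\lambda}$ and is therefore nondecreasing. The difference $\Lambda(t)-t^N$ is positive on the block and zero at its ends, so
\[
Na^{N-1}\le q(a+)\le q(b-)\le Nb^{N-1}.
\]
Hence $q$ is nondecreasing and at most $N$ on a set of full measure. This proves (b).

\textbf{4. Integrals.} Fix $t_0$ in that set. For $t\le t_0$ we have $\lambda\log q(t)\ge\rho(t)-\sigma(t_0)$. For almost every $t\ge t_0$ we have $q(t)\ge q(t_0)>0$. Since $q\le N$ and $\rho$ is integrable, both $\log q$ and $\sigma=\rho-\lambda\log q$ are integrable.

The densities $q$ and $Nt^{N-1}$ agree almost everywhere on $K$. On each block they have the same mass $b^N-a^N$, and $\sigma$ is constant. This proves (c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
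By Lemma~\ref{lem:structure}(a), $s=\sigma(U)$ and $f=e^{(r-s)/\lambda}=q(U)$ are almost surely functions of the reward. By part (b) and Lemma~\ref{lem:border}, $f$ is the density of a policy in $\Pi_N$, and this policy is $\opt$. By part (c) and the monotonicity of $\sigma$,
\begin{equation}\label{eq:slack}
\EE_{\opt}[s]=\int_0^1\sigma(t)Nt^{N-1}\,dt=\EE\Big[\sigma\big(\max_iU_i\big)\Big]=\EE\Big[\max_is(\by_i)\Big].
\end{equation}
For $\pi\in\Pi_N$, equation \eqref{eq:change} with $\nu=\opt$ gives
\[
J_\lambda(\pi)=\EE_\pi[s]-\EE[r]-\lambda\KL(\pi\|\opt).
\]
Subtract this from the same formula for $\opt$ and use \eqref{eq:slack}. The result is \eqref{eq:regret}. Both terms on its right side are nonnegative, and the first vanishes only when $\pi=\opt$.

Finally, $r=\lambda\log f+s$, and both summands are integrable under $\base$ and $\opt$. Therefore
\[
\Delta(\opt)=\lambda\big(\EE_{\opt}[\log f]-\EE[\log f]\big)+\EE_{\opt}[s]-\EE[s]
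=\lambda\JD(\base\|\opt)+B_N(s).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exact}}]
(i) Since $N\ge2$, $B_N(s)=0$ exactly when $s$ is almost surely constant. This means that $Z<\infty$ and $\opt=\tilt$, or equivalently that $C(w)=w/Z$. When $Z<\infty$, concavity always gives $C(w)\ge w/Z$. So $C(w)=w/Z$ holds exactly when $W(t)/Z\ge t^N$ for all $t$.

At $t=F(x)$ this inequality is \eqref{eq:criterion}. Conversely, \eqref{eq:criterion} gives it at $F(x)$, and at $F(x-)$ by taking limits. It extends to $[F(x-),F(x)]$ because $W$ is affine there and $t^N$ is convex. These intervals cover $(0,1)$.

(ii) Let $\kappa=e^{R/\lambda}$. Any two values of $e^{\rho/\lambda}$ differ by a factor of at most $\kappa$. With Bernoulli's inequality, this gives
\[
Z/W(t)\le1+\kappa(1/t-1)\le t^{-\kappa}.
\]
So $N\ge\kappa$ suffices. If $N<\kappa$, let $r=R$ with probability $p$ and $r=0$ otherwise. For small $p$ we have $\tilt(r=R)=\kappa p/(1-p+\kappa p)>Np$, so $\tilt\notin\Pi_N$.

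(iii) Let $r_L$ be $r$ clipped to $[-L,L]$. Let $\nu_L$ be its tilt, and let $Z^{(L)}$ be its partition function, so that $Z^{(L)}\to Z$. By (ii), $\nu_L\in\Pi_N$ for large $N$. By \eqref{eq:change},
\[
J_\lambda(\nu_L)=\lambda\log Z^{(L)}-\EE[r]+\EE_{\nu_L}[r-r_L].
\]
The last term is at least $-\EE[(-L-r)_+]/Z^{(L)}$, which tends to zero. Hence $V_N(\lambda)\to V_\infty(\lambda)$, that is, $\KL(\opt\|\tilt)\to0$. Pinsker's inequality and lower semicontinuity of KL give
\[
\liminf_{N\to\infty}\lambda\JD(\base\|\opt)\ge\lambda\JD(\base\|\tilt)=\Delta(\tilt).
\]
The density $d\tilt/d\opt=Z_N/Z$ is a nondecreasing function of $r$, so $\Delta(\opt)\le\Delta(\tilt)$. Combining the two bounds with \eqref{eq:gain} and $B_N(s)\ge0$ proves both limits.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dual}}]
Let $\pi\in\Pi_N$ and let $u$ be integrable. The Gibbs variational inequality gives
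\[
\EE_\pi[r-u]-\lambda\KL(\pi\|\base)\le\lambda\log\EE[e^{(r-u)/\lambda}].
\]
Adding $\EE_\pi[u]\le\EE[\max_iu(\by_i)]$ bounds $V_N(\lambda)$ from above. At $u=s$ the logarithm is zero, and \eqref{eq:slack} shows that the bound equals $J_\lambda(\opt)$.

The set $\Pi_N$ is convex, since we may randomize between rules. So $\calF_N$ is concave, nondecreasing and bounded, and $V_N(\lambda)=\sup_{\delta'\ge0}\{\calF_N(\delta')-\lambda\delta'\}$. In particular, $\calF_N(\delta)\le V_N(\lambda)+\lambda\delta$. At $\delta>0$, the function $\calF_N$ has a supergradient $\lambda_0\ge0$. If $\lambda_0>0$, equality holds at $\lambda=\lambda_0$. If $\lambda_0=0$, then $V_N(\lambda)\le\calF_N(\delta)$ for all $\lambda$, and we let $\lambda\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:est}}]
\textbf{1. A quantile formula.} We claim that
\begin{equation}\label{eq:quantile}
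\calF_N(\delta)=\sup\Big\{\int_0^1\rho\,(q-1):\ q\in\mathcal Q_N,\ \int_0^1q\log q\le\delta\Big\}.
\end{equation}
Lemma~\ref{lem:border} and data processing give ``$\ge$''. For ``$\le$'', take $\pi\in\Pi_N$ and let $q$ be the quantile function of $d\pi/d\base$ under $\base$. Then $\int q\log q=\KL(\pi\|\base)$, and $\EE_\pi[r]\le\int\rho q$ by the rearrangement inequality. Apply \eqref{eq:border} to the sublevel sets of the density, and interpolate as in Proposition~\ref{prop:exact}(i). This gives $q\in\mathcal Q_N$.

\textbf{2. Upper bound.} The feasible set in \eqref{eq:quantile} does not depend on the base model. Fix $q\in\mathcal Q_N$, and let $g(z)=\int_{1-z}^1q$, $\psi(z)=g(z)-z$ and $\bar F=1-F$. Then $\int\rho\,(q-1)=\int_0^1\psi(\bar F(x))\,dx$.

The function $g$ is concave and nondecreasing, with $g(0)=0$ and $g(z)\le\min(Nz,1)$. So every chord of $g$ with an endpoint at $z$ has slope in $[0,\min(N,1/z)]$. As $\min(N,1/z)\ge1$, we get $|\psi(z')-\psi(z)|\le\min(N,1/z)|z'-z|$. With $F_n$ the empirical distribution function,
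\[
\sup_\delta|\widehat\calF_N(\delta)-\calF_N(\delta)|\le\int_0^1\min\big(N,1/\bar F(x)\big)\,|F_n(x)-F(x)|\,dx.
\]
Now use $\EE|F_n(x)-F(x)|\le\sqrt{\bar F(x)/n}$ and $\min(N,1/z)\sqrt z\le\sqrt N$.

\textbf{3. Lower bound.} Let $r$ be Bernoulli$(p)$ and let $\delta\le\log(1/p)$. Mix $\base$ with $\base(\cdot\mid r=1)$, giving the latter weight $\delta/\log(1/p)$. By convexity the KL divergence of the mixture is at most $\delta$, so
\begin{equation}\label{eq:rare}
\calF_\infty(\delta)\ge(1-p)\,\delta/\log(1/p).
\end{equation}
Compare $p=1/(2n)$ with $p=0$, where the frontier is zero. On both instances, all $n$ rewards are zero with probability at least $1/2$. The two expected errors therefore sum to at least $\delta/(4\log(2n))$.
\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:unknown}}

Replacing $r$ by $r/\lambda$, we take $\lambda=1$ unless stated otherwise. Let $H$ and $m$ be the distribution function and the density of a noisy score $r(\by_i)+E_i$:
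\[
H(x)=\EE[(1-e^{r-x})_+],\qquad m(x)=\EE[e^{r-x}\mathbf 1\{r\le x\}],\qquad F=H+m.
\]
Define
\[
f(x)=M\int_x^\infty e^{x-t}H(t)^{M-1}\,dt,\qquad A_M(h)=1+h+\dots+h^{M-1}.
\]
Let $G$ be the distribution function of $r$ under $\ebon M$, and let $G_\pi$ be the one under a policy $\pi$.

The next lemma uses the threshold-crossing decomposition of ExpBoN from \cite{expbon,race}. Its last part compares ExpBoN with an arbitrary competitor.

\begin{lemma}[Comparison Formula]\label{lem:exp}
The policy $\ebon M$ has density $f(r)$. At every $x$,
\begin{equation}\label{eq:G}
MH^{M-1}\le f\le A_M(H),\qquad G=H^M+mf,\qquad 1-G\ge(1-F)A_M(H).
\end{equation}
For every policy $\pi$ with bounded density,
\begin{equation}\label{eq:compare}
J_1(\pi)-J_1(\ebon M)+\KL(\pi\|\ebon M)=\int_{\mathbb R}\frac{MH^{M-1}}{f}\,(G-G_\pi)\,dx.
\end{equation}
\end{lemma}

\begin{proof}
A candidate with reward $x$ has score density $e^{x-t}$ on $t>x$. With score $t$, it wins with probability $H(t)^{M-1}$. This gives the density $f(r)$, and $0<f\le M$.

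Since $H$ is nondecreasing, $f\ge MH^{M-1}$. For $t\ge x$,
\[
1-H(t)=\EE[\min(1,e^{r-t})]\ge e^{x-t}(1-H(x)).
\]
Substituting $v=e^{x-t}$ gives $f(x)\le M\int_0^1\big(1-v(1-H(x))\big)^{M-1}dv=A_M(H(x))$.

The winner has reward at most $x$ in two disjoint cases. Either all scores are at most $x$, or some candidate with reward at most $x$ wins with a score $t>x$. Hence
\[
G(x)=H(x)^M+M\int_x^\infty m(x)e^{x-t}H(t)^{M-1}\,dt=H(x)^M+m(x)f(x).
\]
It follows that $1-G\ge(1-H)A_M(H)-mA_M(H)=(1-F)A_M(H)$.

Finally, let $u(x)=x-\log f(x)$. Since $f'=f-MH^{M-1}$, we have $u'=MH^{M-1}/f\in[0,1]$. So $u(r)$ and $\log f(r)$ are integrable. By \eqref{eq:change}, the left side of \eqref{eq:compare} equals $\EE_\pi[u(r)]-\EE_{\ebon M}[u(r)]$. By Fubini's theorem this is $\int u'\,(G-G_\pi)\,dx$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:add}}]
Take $M=N$. By \eqref{eq:border} and convexity,
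\[
G_\pi\ge F^N=(H+m)^N\ge H^N+NH^{N-1}m.
\]
Hence $G-G_\pi\le m(f-NH^{N-1})$. Since $f\le A_N(H)$, the integrand in \eqref{eq:compare} is at most
\[
NH^{N-1}m\,\Big(1-\frac{NH^{N-1}}{A_N(H)}\Big).
\]
Substitute $v=H(x)^N$, so that $dv=NH^{N-1}m\,dx$. For $0<v<1$,
\[
\frac{NH^{N-1}}{A_N(H)}=\frac{v\,N(v^{-1/N}-1)}{1-v}\ge\frac{v\log(1/v)}{1-v}.
\]
The integral in \eqref{eq:compare} is therefore at most
\[
1-\sum_{j\ge1}\int_0^1v^j\log(1/v)\,dv=1-\sum_{j\ge1}\frac1{(j+1)^2}=c_0.
\]
This proves \eqref{eq:add}.

Now let $\lambda$ be arbitrary and take $\pi=\opt$ in \eqref{eq:add}. This bounds the gap $V_N(\lambda)-J_\lambda(\ebon N)$. By \eqref{eq:regret} the gap is at least $\lambda\KL(\ebon N\|\opt)$, which gives the bound on the Jeffreys divergence.

For the last claim, use the same candidates and noise for all $\lambda$. At each fixed $\lambda$, the selected index is almost surely locally constant in $\lambda$. The selected reward is dominated by $\sum_i|r(\by_i)|$. So $\Delta(\ebon N)$ is continuous in $\lambda$. By dominated convergence it tends to $B_N(r)$ as $\lambda\downarrow0$ and to $0$ as $\lambda\to\infty$. Choose $\lambda$ with $\Delta(\ebon N)=\Delta(\pi)$, and divide \eqref{eq:add} by $\lambda$.
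\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ratio}}]
\textbf{1. The benchmark.} Let $h=1-1/N$ and $\theta=h^{M-1}=1-\alpha$. Choose $c$ with $H(c)=h$. The clipped tilt $\nu$, with density $N\min(1,e^{r-c})$, is then a probability distribution (cf.\ \cite{verine}). For $\pi\le N\base$, equation \eqref{eq:change} gives
\[
J_1(\pi)-J_1(\nu)\le\EE_\pi[(r-c)_+]-N\,\EE[(r-c)_+]\le0.
\]
Let $\mu=\theta\base+(1-\theta)\nu$. Since $J_1$ is concave and $J_1(\base)=0$, we have $J_1(\mu)\ge\alpha J_1(\nu)$. By \eqref{eq:compare}, it remains to show that $G\le G_\mu$.

\textbf{2. The case $x\ge c$.} Note that $A_M(h)=\theta+(1-\theta)N$. By \eqref{eq:G},
\[
1-G(x)\ge(1-F(x))A_M(h)=1-G_\mu(x).
\]

\textbf{3. The case $x<c$.} Write $h_0=H(x)$, $v_c=1-e^{x-c}$ and $b=m(x)v_c$. In the variable $v=1-e^{x-t}$, the function $H(t)=\EE[(1-e^{r-x}(1-v))_+]$ is convex, with right derivative $m(x)$ at $v=0$. It lies above its tangent, so $0\le b\le h-h_0$. It lies below its chord on $[0,v_c]$, so
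\[
M\int_x^ce^{x-t}H(t)^{M-1}\,dt\le v_cD,\qquad
D=M\int_0^1\big(h_0+z(h-h_0)\big)^{M-1}dz.
\]
Splitting the integral that defines $f(x)$ at $c$ gives $f(x)\le v_cD+e^{x-c}A_M(h)$. On the other hand,
\[
G_\mu(x)=\theta\big(h_0+m(x)\big)+(1-\theta)Nm(x)e^{x-c}.
\]
Using $G=H^M+mf$, we obtain
\[
G(x)-G_\mu(x)\le h_0^M+bD-\theta(h_0+b).
\]
The right side is affine in $b$. At $b=0$ it equals $h_0(h_0^{M-1}-\theta)\le0$. At $b=h-h_0$ it equals $h^M-\theta h=0$, because $(h-h_0)D=h^M-h_0^M$. Hence $G(x)\le G_\mu(x)$.

\textbf{4. Sharpness and the frontier.} Now let $\lambda$ be arbitrary. Let $r$ be Bernoulli$(1/N)$. The policy $\base(\cdot\mid r=1)$ is at most $N\base$ and has objective $h-\lambda\log N$. Every $M$-sample rule has gain at most $h-h^M=\alpha h$. Letting $\lambda\downarrow0$ shows that $\alpha$ cannot be increased.

Finally, on any instance let $\delta=\KL(\ebon M\|\base)$. The inequality just proved gives $\Delta(\ebon M)-\lambda\delta\ge\alpha(\calF_N(\delta)-\lambda\delta)$. Since $\alpha\le1$, it follows that $\Delta(\ebon M)\ge\alpha\calF_N(\delta)$.
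\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:price}}]
\textbf{1. Upper bound.} Let $h_*\in(0,1]$ solve $A_M(h_*)=N$, and let $\eta=h_*^M$. Take $\pi\in\Pi_N$, so that $G_\pi\ge F^N$.

Where $H\ge h_*$, \eqref{eq:G} gives $1-G\ge N(1-F)\ge1-F^N$. The integrand in \eqref{eq:compare} is nonpositive there. Where $H<h_*$, we use $F^N\ge H^M$ to get $G-G_\pi\le mf$. The integrand is at most $MH^{M-1}m$ there. Integrating gives
\[
V_N(1)-J_1(\ebon M)\le\eta.
\]
We have $1-\eta=N(1-h_*)$ and $M\eta\le A_M(h_*)=N$. Therefore
\[
\eta=\Big(1-\frac{1-\eta}N\Big)^M\le e^{-M/N+M\eta/N}\le e^{1-M/N}.
\]

\textbf{2. Hard instances.} Take two responses with rewards $0$ and $\log N$, and let the second have base probability $p$. By Proposition~\ref{prop:exact}(ii), $V_N(1)=V_\infty(1)$. The tilt gives the second response probability
\[
T(p)=\frac{Np}{1+(N-1)p}.
\]
An oblivious $M$-sample rule gives it probability
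\[
Q(p)=\sum_{j=0}^Mb_j\binom Mjp^j(1-p)^{M-j},
\]
where the $b_j\in[0,1]$ do not depend on $p$. Its loss is $\KL(\pi\|\tilt)$, which is at least $2(Q(p)-T(p))^2$ by Pinsker's inequality. So it suffices to bound $\varepsilon=\sup_{p\in[0,1]}|Q(p)-T(p)|$ from below. We use the fact that $T$ has a pole near $[0,1]$, where $Q$ cannot be large.

\textbf{3. An analytic function.} For complex $z$ we have $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$, and hence
\[
|Q(\sin^2z)|\le\cosh(2\operatorname{Im}z)^M.
\]
Define $\tau>0$ by $\sinh^2\tau=1/(N-1)$. Then $1+(N-1)\sin^2z=(N-1)\sin(z-i\tau)\sin(z+i\tau)$. Set
\[
\Phi(z)=Q(\sin^2z)\,\frac{\sin(z-i\tau)}{\sin(z+i\tau)}-\frac N{N-1}\,\frac{\sin^2z}{\sin^2(z+i\tau)}.
\]
This function is analytic and bounded on the strip $0\le\operatorname{Im}z\le2\tau$.

On the real line, $\Phi(z)$ equals $(Q-T)(\sin^2z)$ times a factor of modulus one, so $|\Phi|\le\varepsilon$. On the line $\operatorname{Im}z=2\tau$, both ratios of sines have modulus at most one, because $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$. On that line,
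\[
|\Phi|\le\cosh(4\tau)^M+2\le3e^{8M\tau^2}\le3e^{8M/(N-1)}.
\]
On the middle line,
\[
|\Phi(i\tau)|=\frac N{N-1}\,\frac{\sinh^2\tau}{\sinh^22\tau}=\frac N{N-1}\,\frac1{4\cosh^2\tau}=\frac14.
\]
The three-lines theorem gives $1/16\le3\varepsilon\,e^{8M/(N-1)}$. The worst-case loss of the rule is therefore at least $2\varepsilon^2\ge e^{-16M/(N-1)}/1152$.
\end{proof}

\end{document}
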